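\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Fragility of Hidden Markov Likelihoods: Only the Mixture Model Is Robust to Misspecified Regime Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A switching regression can be estimated consistently from a likelihood that wrongly treats its hidden regimes as independent and identically distributed. This paper proves the converse. We consider all finite-dimensional models whose transition probabilities are bounded away from zero and depend continuously, with geometrically fading memory, on past regimes and covariates. Among them, only the mixture model delivers consistent quasi-maximum-likelihood (QML) estimates of the outcome equation whatever the true regime dynamics. The failure of the other models is generic: for almost every outcome equation, and for an open and dense set of the regime laws whose best fit is not a mixture, QML is inconsistent at every sufficiently low noise level. For the two-regime model with constant transition probabilities, we also find the limit of the estimator when the regimes are weakly separated. The variance attributed to regime shifts can then be understated or overstated by an arbitrarily large factor.
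\bigskip

\noindent\textit{Key words and phrases}: Calibration; covariate-dependent transition probabilities; hidden Markov model; inconsistency; misspecified model; mixture model; quasi-maximum-likelihood.
\end{abstract}

\section{Introduction}

The theory of misspecified likelihoods contains results of two kinds. Some show that a particular likelihood recovers the parameters of interest although the rest of the model is wrong. Others determine all the likelihoods that do so. The classical result of the second kind is due to Gourieroux, Monfort and Trognon (1984): quasi-maximum-likelihood (QML) estimation of a conditional mean is consistent for every error distribution only if the likelihood comes from a linear exponential family. Newey and Steigerwald (1997) examined a related question for conditional variances.

For hidden Markov models (HMMs), we know only of results of the first kind. Lindgren (1978) showed that a finite mixture, which treats the regimes as independent and identically distributed (i.i.d.), consistently estimates the outcome parameters when the regimes are Markov. Pouzo, Psaradakis and Sola (2025) extended this to regimes with covariate-dependent transition probabilities. Applied researchers, however, seldom ignore regime dependence. They approximate it with constant transition probabilities (Hamilton, 1989), with a logit in selected covariates (Diebold, Lee and Weinbach, 1994), or with duration dependence (Durland and McCurdy, 1994). If the crudest description of the regimes does no harm, one might expect a better description to do no harm either.

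This paper shows that the expectation is wrong. Within a class of parametric models that includes all three specifications, the mixture is the only robust one (Corollary~\ref{cor:iff}), and inconsistency of the others is generic (Theorem~\ref{th:main}). The model need not be differentiable or identified, and the noise need not be Gaussian.

The argument has two parts. First, when the noise is small, consistency requires the fitted regime model to be \emph{calibrated}: the odds it assigns to the current regime, given all past and future regimes, must be right on average at each of their values (Theorem~\ref{th:cal} and Lemma~\ref{lem:ae}). Second, a finite-dimensional model cannot stay calibrated over an open set of regime laws unless it fits an i.i.d.\ law somewhere in that set (Lemma~\ref{lem:dense}). We then show that the error can be large, by computing it for the constant-transition model with weakly separated regimes (Theorem~\ref{th:weak}).

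In related work, Mevel and Finesso (2004), Douc and Moulines (2012) and Pouzo, Psaradakis and Sola (2022) proved that QML estimators in misspecified models with Markov regimes converge to a pseudo-true set. They did not characterize the models for which this set contains the true outcome parameters. Carter and Steigerwald (2012), commenting on Cho and White (2007), showed that the mixture estimator is inconsistent when lagged responses are regressors. That mechanism is absent here, since our regressors are independent of the regimes. Mod\'ee et al.\ (2026) report simulations in which one-step forecasts are insensitive to the transition specification; our concern is with the parameters.

Section~\ref{sec:main} contains the set-up and the general results. Section~\ref{sec:ex} treats the constant-transition model, and Section~\ref{sec:con} concludes.

\section{Framework, Results and Discussion}\label{sec:main}

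\subsection{DGP and Model}

Let $S_t\in\mathbb{S}:=\{1,\ldots,d\}$, $d\geq2$, be a hidden regime and let $Z_t$ be an observed covariate with values in a compact interval $\mathcal{Z}$ of positive length. Put $X_t:=(S_t,Z_t)$ and $\Omega:=(\mathbb{S}\times\mathcal{Z})^{\mathbb{Z}}$, and let $\tau$ be the shift on $\Omega$. The set $\mathcal{P}$ of stationary laws on $\Omega$ is convex, and it is compact and metrizable in the topology of weak convergence. The observed response is
\begin{equation}\label{out}
Y_t=\mu^*(S_t)+\gamma^*(S_t)W_t+\sigma^*(S_t)U_t ,
\end{equation}
where $W_t$ is an observed regressor and $\pi^*:=(\mu^*,\gamma^*,\sigma^*)$, with $\sigma^*>0$, is the parameter of interest. The data-generating process (DGP) satisfies the following assumptions.

\begin{enumerate}
\item The sequences $\{X_t\}$, $\{W_t\}$ and $\{U_t\}$ are mutually independent. The law $P\in\mathcal{P}$ of $X:=\{X_t\}$ is ergodic. The $U_t$ are i.i.d.\ with mean zero, variance one and known density $f$.

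\item With $\chi(u):=-1-uf'(u)/f(u)$, one of the following holds.
\begin{enumerate}
\item The density $f$ is positive, $\ln f$ has a bounded continuous second derivative, and $\int\sqrt f\,(1+|\chi|)<\infty$. The sequence $\{W_t\}$ is stationary and mixing, with finite variance. The variable $W_0$ has a positive, bounded, continuous density $\nu$, and $(W_0,W_t)$ has a bounded density for each $t\neq0$.
\item There are $d=2$ regimes, $f$ is Gaussian, and $W_t$ and $\gamma$ are absent.
\end{enumerate}
\end{enumerate}

The researcher uses the correct form of (\ref{out}) together with a family $\G$ of transition kernels. A kernel is a function $g(x)=g(s_0|x_{-1},x_{-2},\ldots)$ on $\Omega$ that sums to one over $s_0$. It is called \emph{constant} if it depends on $s_0$ only. Write $\|g-g'\|:=\sup|\ln g-\ln g'|$.

\begin{enumerate}\setcounter{enumi}{2}
\item There are $\kappa\in(0,1/d)$, $\lambda\in(0,1)$ and $C_0<\infty$ such that every $g\in\G$ is continuous, $g\geq\kappa$, and $|\ln g(x)-\ln g(x')|\leq C_0\lambda^n$ whenever $x_t=x'_t$ for $-n\leq t\leq0$.

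\item $\G=\{g_\vartheta:\vartheta\in\Xi\}$, where $\Xi\subset\mathbb{R}^J$ is compact and $\vartheta\mapsto g_\vartheta$ is Lipschitz for $\|\cdot\|$. The family is closed under relabeling of the regimes.
\end{enumerate}

\paragraph{Scope of the assumptions:} Assumptions 1--4 are maintained throughout. Assumption 2(a) covers Gaussian, logistic and Student-$t$ noise, with a Gaussian autoregression as regressor. Assumptions 3 and 4 cover Markov chains of any finite order, logit and probit transitions in a bounded covariate, and duration dependence with a finite cap. The mixture model is the case in which all kernels are constant. Compactness of $\mathcal{Z}$ restricts only the fitted transition probabilities, since an unbounded covariate can be transformed monotonically.

We call $P$ \emph{covariate-driven} if it has the form studied by Pouzo et al.\ (2025): $\{Z_t\}$ is an autonomous Markov chain, and the probability that $S_t=s$ given the past is a positive function of $(s,S_{t-1},Z_{t-1})$.

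\subsection{QML Estimation}

Let $Q_g(s_1^T)$ be the probability that $g$ assigns to the regime path $s_1^T:=(s_1,\ldots,s_T)$ given the observed covariates, with pre-sample values fixed arbitrarily. By Assumption 3, that choice affects $\ln Q_g$ by a bounded amount. Let $p_\pi(\cdot|w,s)$ be the density implied by (\ref{out}) at $\pi=(\mu,\gamma,\sigma)$. The quasi-log-likelihood is
\[
\ell_T(\pi,g):=T^{-1}\ln\sum_{s_1^T}Q_g(s_1^T)\prod_{t=1}^Tp_\pi(Y_t|W_t,s_t).
\]
The QML estimator $(\hat\pi_T,\hat g_T)$ maximizes $\ell_T$ over $\Pi\times\G$ up to an error that tends to zero. Here $\Pi$ is any compact set of outcome parameters with $\pi^*$ in its interior. We say that QML is \emph{inconsistent} if there is $b>0$ such that, with probability tending to one, $\hat\pi_T$ is at distance more than $b$ from every relabeling of $\pi^*$.

If the regimes were observed, the fitted kernel would maximize $\Lambda_P(g):=\E_P\ln g(X)$ in the limit. We call the maximizers of $\Lambda_P$ over $\G$ the \emph{projections} of $P$. Since $\Lambda_P(g)$ is jointly continuous and $\G$ is compact, the set of projections is nonempty, compact and upper semicontinuous in $P$.

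Let $x^i$ denote $x$ with $s_0$ replaced by $i$. The odds that $g$ assigns to $S_0=i$ against $S_0=k$, given all other regimes and all covariates, are
\[
r^g_{ik}(x):=\prod_{t\geq0}\frac{g(\tau^tx^i)}{g(\tau^tx^k)} .
\]
(They form the local specification of $g$, in the terminology of Georgii, 2011.) Let $q^g(x)$ be the probability vector with these odds. For $t\geq1$, the logarithm of the $t$th factor is at most $C_0\lambda^{t-1}$ in absolute value. Hence $r^g_{ik}$ is continuous and, uniformly over $\G$,
\begin{equation}\label{odds}
|\ln r^g_{ik}|\leq C,\qquad |r^g_{ik}-r^{g'}_{ik}|\leq C\|g-g'\|^{1/2},\qquad |r^g_{ik}(x)-r^g_{ik}(x')|\leq C\lambda^n,
\end{equation}
the last whenever $x_t=x'_t$ for $|t|\leq n$.

For $i\neq k$, define a compactly supported signed measure $m^{P,g}_{ik}$ on $(0,\infty)$ by
\begin{equation}\label{meas}
\int b\,dm^{P,g}_{ik}:=\E_P\big[(r^g_{ik}\I\{S_0=k\}-\I\{S_0=i\})\,b(r^g_{ik})\big].
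\end{equation}
Borrowing a term from forecasting (Dawid, 1982), we call $g$ \emph{calibrated} under $P$ if all these measures vanish. In words, among the dates at which the model quotes odds $r$, regime $i$ occurs $r$ times as often as regime $k$.

Under 2(a), call $\pi$ \emph{regular} if the lines $w\mapsto\mu(s)+\gamma(s)w$ have distinct slopes and no three of them meet. Let $w_{ik}$ be the value of $w$ at which lines $i$ and $k$ cross, and set
\begin{align*}
\psi(r)&:=\iint\frac{f(u)f(v)\chi(u)}{f(v)+rf(u)}\,du\,dv,\\
\Gamma_i(P,g,\pi)&:=\sum_{k\neq i}\frac{\sigma(k)\nu(w_{ik})}{|\gamma(i)-\gamma(k)|}\int\psi\Big(\frac{\sigma(k)}{\sigma(i)}\,r\Big)\,m^{P,g}_{ik}(dr).
\end{align*}
The first integral converges, and is holomorphic for $\operatorname{Re}r>0$, because its denominator has modulus at least $2\{f(u)f(v)\operatorname{Re}r\}^{1/2}$. Under 2(b), call $\pi$ regular if $\mu(1)\neq\mu(2)$, and set
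\[
\Gamma_i(P,g,\pi):=\int r^{-\sigma(k)/(\sigma(1)+\sigma(2))}\,m^{P,g}_{ik}(dr),\qquad k\neq i .
\]
In both cases, $\Gamma:=(\Gamma_1,\ldots,\Gamma_d)$ is continuous in $(P,g)$. Finally, write $\pi^\eps:=(\mu,\gamma,\eps\sigma)$.

\begin{theorem}\label{th:cal}
Let $\pi$ be regular, and suppose that $\Gamma(P,g,\pi)\neq0$ for every projection $g$ of $P$. Then QML is inconsistent at $\pi^*=\pi^\eps$ for all sufficiently small $\eps>0$.
\end{theorem}

\begin{proof}
Write $f_s:=p_{\pi^*}(\cdot|w,s)$ and $f_q:=\sum_sq_sf_s$. Let $u_i:=(y-\mu(i)-\gamma(i)w)/(\eps\sigma(i))$ and $\chi_i:=\chi(u_i)$, and let $u_{i,t}$ be the value of $u_i$ at $(Y_t,W_t)$. For a fixed regime $i$, put
\[
h(w):=\sum_{k\neq l}\int\sqrt{f_kf_l}\,dy,\qquad \beta(w):=\sum_{k\neq i}\int\min(f_i,f_k)\,|\chi_i|\,dy .
\]
Constants $C$ do not depend on $(\eps,T,g)$, while constants $C_\eps$ may depend on $\eps$. The process $\{(X_t,W_t,U_t)\}$ is ergodic, being a product of an ergodic process and a mixing one. Let $\mathcal{H}$ be the $\sigma$-field generated by $\{(X_t,W_t)\}$.

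\emph{Step 1: comparison of kernels.} Changing one regime changes $Q_g$ by a factor of at most $C$. Therefore
\begin{align*}
0&\leq\ell_T(\pi^*,g)-T^{-1}\ln Q_g(S_1^T)-T^{-1}\sum_t\ln f_{S_t}(Y_t)\\
&\leq T^{-1}\sum_t\ln\Big(1+C\sum_{k\neq S_t}\frac{f_k(Y_t)}{f_{S_t}(Y_t)}\Big).
\end{align*}
The ergodic theorem and the inequality $\ln(1+x)\leq\sqrt x$ give, for $g,g'\in\G$, almost surely,
\begin{equation}\label{comp}
\liminf_T\,[\ell_T(\pi^*,g')-\ell_T(\pi^*,g)]\geq\Lambda_P(g')-\Lambda_P(g)-C\,\E h(W_0).
\end{equation}

\emph{Step 2: the expected score.} Let $q_t$ be the posterior distribution of the regime at date $t$, under $(\pi^*,g)$, when $Y_t$ is left out of the sample. The derivative of $\ell_T(\cdot,g)$ with respect to $\ln\sigma(i)$ at $\pi^*$ is
\[
D_T:=T^{-1}\sum_t\frac{q_{t,i}f_i(Y_t)}{f_{q_t}(Y_t)}\,\chi_i(Y_t).
\]
The vector $q_t$ does not depend on $U_t$, and $\int f_i\chi_i\,dy=0$. Integrating out $U_t$ therefore turns the $t$th term into $\Phi(S_t,q_t,W_t)$, where
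\begin{align*}
\Phi(s,q,w)&:=\sum_{k\neq i}\Big(\frac{q_i}{q_k}\I\{s=k\}-\I\{s=i\}\Big)B_k(q,w),\\
B_k(q,w)&:=\int\frac{q_kf_kf_i\chi_i}{f_q}\,dy .
\end{align*}
On probability vectors with entries at least $1/C$, the functions $B_k$ and $\Phi$, and their derivatives in $q$, are bounded by $C\beta(w)$.

Now $q_t$ is a posterior average of the vectors $Q_g(s_t=\cdot\,|s_j,\,j\neq t)$, so its entries are at least $1/C$. If $n<t\leq T-n$ and $s_j=S_j$ for $0<|j-t|\leq n$, these vectors are within $C\lambda^n$ of $q^g(\tau^tX)$, as in (\ref{odds}). For $j\neq t$ and $k\neq S_j$, the posterior probability of $s_j=k$ is at most $\min\{1,Cf_k(Y_j)/f_{S_j}(Y_j)\}$. The expectation of this bound given $\mathcal{H}$ is at most $Ch(W_j)$. By the ergodic theorem, for every $n$, almost surely,
\begin{multline}\label{score}
\limsup_T\big|\E[D_T|\mathcal{H}]-\E\,\Phi(S_0,q^g(X),W_0)\big|\\
\leq C\lambda^n\,\E\beta(W_0)+C\sum_{0<|j|\leq n}\E[\beta(W_0)h(W_j)].
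\end{multline}

\emph{Step 3: small noise.} We exhibit $a_\eps>0$ such that, as $\eps\to0$,
\begin{gather}
\E h(W_0)\to0,\qquad\E\beta(W_0)=O(a_\eps),\qquad\E[\beta(W_0)h(W_j)]=o(a_\eps)\quad(j\neq0),\label{small}\\
a_\eps^{-1}\,\E\,\Phi(S_0,q^g(X),W_0)\to\Gamma_i(P,g,\pi)\quad\text{uniformly in }g.\label{lim}
\end{gather}

Under 2(a), take $a_\eps=\eps$. The change of variables $(y,w)\mapsto(u,v):=(u_i,u_k)$ has
\[
dy\,dw=\frac{\eps^2\sigma(i)\sigma(k)}{|\gamma(i)-\gamma(k)|}\,du\,dv .
\]
Together with $\min(f_i,f_k)\leq\sqrt{f_if_k}$, it shows that $\int h\,dw$ and $\int\beta\,dw$ are $O(\eps)$. The densities of $W_0$ and $(W_0,W_j)$ are bounded, so (\ref{small}) follows. For fixed $(u,v)$, regularity implies that $w\to w_{ik}$ and $|u_l|\to\infty$ for $l\neq i,k$. Moreover, $f$ vanishes at infinity, because the bound on $(\ln f)''$ gives $f(u)\leq C\int_{u-1}^{u+1}f$. By dominated convergence,
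\[
\eps^{-1}\E B_k(q,W_0)\to\frac{\sigma(k)\nu(w_{ik})}{|\gamma(i)-\gamma(k)|}\,\psi\Big(\frac{\sigma(k)q_i}{\sigma(i)q_k}\Big).
\]

Under 2(b), we may assume by symmetry that $\mu(k)>\mu(i)$. Put $c:=\sigma(i)/\sigma(k)$ and $L:=(\mu(k)-\mu(i))/(\eps\sigma(1)+\eps\sigma(2))$. Substituting $u_i=L+z/L$ gives $u_k=-L+cz/L$, and so
\[
f(u_i)=f(L)e^{-z-z^2/(2L^2)},\qquad f(u_k)=f(L)e^{cz-c^2z^2/(2L^2)} .
\]
Since $\chi(u)=u^2-1$, the integrands of $\beta$ and $B_k$ in the variable $z$ are bounded by $CLf(L)(1+z^2)\min(e^{-z},e^{cz})$ for $L\geq1$. Hence $\beta=O(Lf(L))$ and
\[
\frac{B_k(q)}{Lf(L)}\to\int\frac{e^{-z}\,dz}{1+c^{-1}(q_i/q_k)e^{-(1+c)z}}=C_1\Big(\frac{q_i}{q_k}\Big)^{-1/(1+c)},
\]
with $C_1>0$ depending only on $c$. Take $a_\eps=C_1Lf(L)$. As $h$ is nonrandom and tends to zero, (\ref{small}) holds.

In both cases, the convergence is uniform in $q$ because of the bound on the derivatives of $B_k$. Independence of $W_0$ and $X$ then yields (\ref{lim}).

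\emph{Step 4: conclusion.} By compactness, there is $\zeta>0$ such that every $g$ with $\Lambda_P(g)\geq\max\Lambda_P-\zeta$ has $|\Gamma_i(P,g,\pi)|\geq\zeta$ for some $i$. Take $n$ large and then any sufficiently small $\eps$. By (\ref{score})--(\ref{lim}), the last term of (\ref{comp}) is then below $\zeta/2$ and, for each $g$ and $i$, almost surely,
\begin{equation}\label{near}
\limsup_T\big|a_\eps^{-1}\E[D_T|\mathcal{H}]-\Gamma_i(P,g,\pi)\big|<\zeta/2 .
\end{equation}

We claim that, for each $g$, the gap $G_T(g):=\sup_{\Pi\times\G}\ell_T-\ell_T(\pi^*,g)$ exceeds a positive constant with probability tending to one. If $\Lambda_P(g)<\max\Lambda_P-\zeta$, this follows from (\ref{comp}). Otherwise, choose $i$ with $|\Gamma_i|\geq\zeta$, and let $\pi_\alpha$ be $\pi^*$ with $\sigma^*(i)$ multiplied by $e^\alpha$, where $|\alpha|\leq1$. Apply Jensen's inequality under the posterior of the regimes, as in the EM algorithm (Dempster, Laird and Rubin, 1977). Since $|u\chi'(u)|\leq C(1+u^2)$, this gives
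\begin{equation}\label{em}
\ell_T(\pi_\alpha,g)-\ell_T(\pi^*,g)\geq\alpha D_T-C\alpha^2\,T^{-1}\sum_t(1+u_{i,t}^2).
\end{equation}
Reveal $U_1,\ldots,U_T$ one at a time. The left side of (\ref{em}), minus its expectation given $\mathcal{H}$, is then an average of martingale differences bounded by $C_\eps(1+U_t^2+W_t^2)$. These are uniformly integrable, so the average tends to zero in probability. Take conditional expectations in (\ref{em}), give $\alpha$ the sign of $\Gamma_i$, and use (\ref{near}). For small $|\alpha|$, we obtain
\[
G_T(g)\geq|\alpha|a_\eps\zeta/2-C_\eps\alpha^2-o_P(1),
\]
which proves the claim.

Since $|G_T(g)-G_T(g')|\leq\|g-g'\|$ and $\G$ is compact, $\inf_gG_T(g)$ also exceeds a positive constant with probability tending to one. On the other hand, for $\pi'$ near $\pi^*$ and all $g$,
\[
|\ell_T(\pi',g)-\ell_T(\pi^*,g)|\leq C_\eps|\pi'-\pi^*|\;T^{-1}\sum_t(1+Y_t^2+W_t^2).
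\]
Thus, with probability tending to one, no approximate maximizer has its outcome parameter in a fixed small ball around $\pi^*$. The same holds for relabelings of $\pi^*$, by Assumption 4.
\end{proof}

The intuition is that, with little noise, most observations reveal their regime. The few ambiguous ones are shared between two regimes according to the odds $r^g_{ik}$ implied by their neighbors. If those odds are miscalibrated, the sharing is wrong on average, and the estimated scales absorb the error.

\subsection{Discussion on the Calibration Condition}

We first show that any failure of calibration is detected by almost every outcome equation.

\begin{lemma}\label{lem:ae}
If $g$ is not calibrated under $P\in\mathcal{P}$, then $\Gamma(P,g,\pi)\neq0$ for Lebesgue-almost every $\pi$.
\end{lemma}

\begin{proof}
Let $m:=m^{P,g}_{ik}\neq0$. The function $\hat m(z):=\int r^{-z}m(dr)$ is entire and not identically zero, so its zeros are isolated. This settles case 2(b).

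Under 2(a), Fubini's theorem gives, for $\operatorname{Re}z=1/2$,
\[
\int_0^\infty c^{z-1}\psi(c)\,dc=\mathrm{B}(z,1-z)\int f^z\int f^{1-z}\chi ,
\]
where $\mathrm{B}$ is the beta function. The right side is continuous in $z$. It is positive at $z=1/2$, because integration by parts gives $\int\sqrt f\chi=\int\sqrt f$. Its product with $\hat m(z)$ is the Mellin transform of $F(c):=\int\psi(cr)\,m(dr)$. Hence the analytic function $F$ is not identically zero, and $F(\sigma(k)/\sigma(i))\neq0$ for almost every $\sigma$.

Fix such a $\sigma$, and describe line $k$ by the coordinates $(w_{ik},\gamma(k))$. With all other coordinates fixed, $\Gamma_i=c_1+c_2/|\gamma(i)-\gamma(k)|$ with $c_2\neq0$. This vanishes for at most two values of $\gamma(k)$, and Fubini's theorem completes the proof.
\end{proof}

Next, let
\[
\D:=\{P\in\mathcal{P}:\text{no projection of $P$ is constant}\}.
\]
This open set consists of the regime laws for which the model makes use of its dynamics or its covariate.

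For $g\in\G$, let $M_g$ be a stationary law under which $S_t$ is drawn from $g$ given the past, and $Z_t$ is drawn independently and uniformly from $\mathcal{Z}$. Such a law exists because the past evolves as a Feller chain on a compact space. It has full support because $g\geq\kappa$. By the information inequality and continuity, $g$ is the unique projection of $M_g$. By Bayes' rule and martingale convergence, $q^g(X)$ is the conditional law of $S_0$ under $M_g$ given all other regimes and all covariates. In particular, $g$ is calibrated under $M_g$.

Both $\Lambda_P$ and (\ref{meas}) are affine in $P$, so we have the following fact.
\begin{quote}
$(\star)$ If $g$ is a projection of $P$ and $0<\alpha<1$, then $g$ is the unique projection of $(1-\alpha)P+\alpha M_g$. It is calibrated under this law if and only if it is calibrated under $P$.
\end{quote}
A \emph{periodic law} is the uniform distribution on the orbit of a periodic point of $\Omega$.

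\begin{lemma}\label{lem:dense}
The laws whose projection is unique and not calibrated are dense in $\D$.
\end{lemma}

\begin{proof}
Suppose that a nonempty open set $\N\subset\D$ contains no such law. By $(\star)$, every projection of every $P\in\N$ is calibrated under $P$.

\emph{Step 1: the odds of a projection take finitely many values.} Let $g$ be a projection of $P\in\N$. By $(\star)$, we may assume that it is the only one. Fix $i\neq k$ and drop these subscripts.

We claim that the measures $m^{R,g}$, with $R$ periodic, span a finite-dimensional space. If not, take $N>2J$, periodic laws $R_1,\ldots,R_N$ and Lipschitz functions $b_1,\ldots,b_N$ such that the matrix
\[
H(g'):=\Big(\int b_j\,dm^{R_l,g'}\Big)_{j,l\leq N}
\]
is invertible at $g'=g$. It then has a bounded inverse for $g'$ in a neighborhood of $g$. For $\alpha$ in a small cube $(0,\eta)^N$, the law $(P+\sum_l\alpha_lR_l)/(1+\sum_l\alpha_l)$ lies in $\N$ and has a projection $g_\vartheta$ in that neighborhood. Calibration of $g_\vartheta$ implies
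\[
\alpha=-H(g_\vartheta)^{-1}\Big(\int b_j\,dm^{P,g_\vartheta}\Big)_{j\leq N}.
\]
By (\ref{odds}), the right side is H\"older continuous in $\vartheta$ with exponent $1/2$. Its range has Hausdorff dimension at most $2J$, and so cannot contain the cube. The claim follows.

Each $m^{R,g}$ with $R$ periodic has finite support. All of them are therefore supported on one nonempty finite set $F$. Let $b$ be the distance to $F$, and put
\[
c(x):=\big(r^g(x)\I\{s_0=k\}-\I\{s_0=i\}\big)\,b(r^g(x)).
\]
Then $c$ sums to zero over every periodic orbit. Following Liv\v{s}ic (1971), compare any $x$ with the $T$-periodic sequence that agrees with it at dates $1,\ldots,T$. By (\ref{odds}),
\begin{equation}\label{bdd}
\sup_{x,T}\Big|\sum_{t=1}^Tc(\tau^tx)\Big|<\infty .
\end{equation}
Under $M_g$, the variable $c(\tau^tX)$ has mean zero given everything except $S_t$. Let $\bar N_T:=T^{-1}\sum_{t=1}^T\I\{S_t=k\}$ and $\bar N:=\limsup_T\bar N_T$. The latter does not depend on any single regime, so
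\[
\E_{M_g}\Big[(\bar N_T-\bar N)\sum_{t=1}^Tc(\tau^tX)\Big]=\E_{M_g}\big[\I\{S_0=k\}\,r^g\,b(r^g)\big].
\]
The left side tends to zero, by (\ref{bdd}) and the $L^1$ ergodic theorem. Now $b\geq0$, $M_g$ has full support, and $r^g$ is continuous and does not depend on $s_0$. It follows that $r^g$ takes all its values in $F$.

\emph{Step 2: kernels of finite order.} A continuous function on $\Omega$ with finitely many values depends on finitely many coordinates. It does not depend on the covariates, because $\mathcal{Z}$ is connected. Define the \emph{order} of $g$ as the least $n$ such that all the $r^g_{ik}$ are functions of $(s_{-n},\ldots,s_n)$. By Step 1, all projections of laws in $\N$ have finite order.

Let $g$ have order at most $n$. Let $u(s_0^n)$ be the value of $\ln r^g_{s_0,1}$ when the past regimes all equal 1 and the next $n$ regimes are $s_1^n$. Take $x$ with only finitely many regimes different from 1, and let $\bar x$ be $x$ with all regimes set to 1. Resetting the regimes one at a time, from left to right, gives
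\begin{equation}\label{pot}
\sum_{t\in\mathbb{Z}}[\ln g(\tau^tx)-\ln g(\tau^t\bar x)]=\sum_{t\in\mathbb{Z}}u(s_t^{t+n}).
\end{equation}
Hence $\ln Q_g(s_1^T)=\sum_{t=1}^{T-n}u(s_t^{t+n})+A_T+O(1)$ uniformly, where $A_T$ depends only on the covariates. Since $Q_g$ sums to one, $A_T$ equals the nonrandom quantity $-\ln\sum_{s_1^T}\exp\sum_tu(s_t^{t+n})$ up to $O(1)$. Taking expectations and dividing by $T$, we obtain
\begin{equation}\label{marg}
\Lambda_R(g)=\E_R\,u(S_0^n)+\text{constant}\qquad\text{for all }R\in\mathcal{P}.
\end{equation}
If $n=0$, this reads $\Lambda_R(g)=\E_R\ln q(S_0)$ for the probability vector $q\propto e^u$. Taking $R=M_g$ then shows that $g=q$. So kernels of order zero are constant.

\emph{Step 3: a largest order.} For each $n$, the laws in $\N$ that have a projection of order at most $n$ form a relatively closed set. These sets cover $\N$. By Baire's theorem, one of them contains a nonempty open set $\N'$. By $(\star)$, the orders of \emph{all} projections of laws in $\N'$ are then bounded. Let $n$ be the largest of these orders, attained by a projection $g$ of $P\in\N'$. Since $P\in\D$, we have $n\geq1$.

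\emph{Step 4: calibration involves longer blocks than the fit does.} By (\ref{pot}), $\ln r^g_{ik}$ is the sum of
\[
A_{ik}:=u(s_{-n}^{-1},i)-u(s_{-n}^{-1},k),\qquad A'_{ik}:=u(i,s_1^n)-u(k,s_1^n),
\]
and terms that involve neither $s_{-n}$ nor $s_n$. Some $A_{ik}$ depends on $s_{-n}$ if and only if $u$ has a nonzero mixed difference in its first and last arguments. The same condition is equivalent to some $A'_{ik}$ depending on $s_n$. It holds, because the order of $g$ is exactly $n$.

Thus ``$A_{ik}$ does not depend on $s_{-n}$'' and ``$A'_{ik}$ does not depend on $s_n$'' are equivalence relations on $\mathbb{S}$, each with at least two classes. Some pair $(i,k)$ is related by neither. Indeed, take two regimes separated by the first relation. If the second does not separate them, it separates a third regime from both, and the first separates that regime from at least one of them.

Fix such a pair and write $r:=r^g_{ik}$. The functions $A_{ik}$ and $A'_{ik}$ have disjoint arguments. We can therefore choose a word $\omega=s_{-n+1}^{n-1}$ with $s_0=k$, and regimes $a,a',e,e'$, such that
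\begin{equation}\label{mixed}
r(a\omega e)-r(a'\omega e)-r(a\omega e')+r(a'\omega e')\neq0 .
\end{equation}
This is possible because the left side is a positive multiple of the product of a difference of $\exp A_{ik}$ and a difference of $\exp A'_{ik}$.

Take the distribution of $S_{-n}^n$ under $M_g$. Add a small $\eta>0$ to the probabilities of $a\omega e$ and $a'\omega e'$, and subtract it from those of $a'\omega e$ and $a\omega e'$. The distributions of the first $2n$ and of the last $2n$ coordinates are unchanged. The result therefore extends to a stationary Markov chain of order $2n$. Adjoining a fixed value of the covariate gives $R\in\mathcal{P}$. Since $n+1\leq2n$, the block $S_0^n$ has the same law under $R$ and under $M_g$.

For small $\alpha>0$, the law $P':=(1-\alpha)P+\alpha R$ lies in $\N'$, so its projections have order at most $n$. On such kernels, (\ref{marg}) gives $\Lambda_{P'}=(1-\alpha)\Lambda_P+\alpha\Lambda_{M_g}$. Hence $g$ is the projection of $P'$. Being calibrated under both $P$ and $P'$, it is calibrated under $R$. It is also calibrated under $M_g$. But the total masses of $m^{R,g}_{ik}$ and $m^{M_g,g}_{ik}$ differ by $\eta$ times the left side of (\ref{mixed}). This is a contradiction.
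\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Suppose that $\G$ contains a kernel that is not constant. Then $\D$ is nonempty. For Lebesgue-almost every $\pi$, there is an open and dense subset $\mathcal{U}_\pi$ of $\D$ such that, for every ergodic $P\in\mathcal{U}_\pi$, QML is inconsistent at $\pi^*=\pi^\eps$ for all sufficiently small $\eps>0$. Ergodic covariate-driven laws are dense in $\mathcal{U}_\pi$.
\end{theorem}

\begin{proof}
If $g$ is not constant, then $M_g\in\D$. For regular $\pi$, let $\mathcal{U}_\pi$ be the set of $P\in\D$ such that $\Gamma(P,g,\pi)\neq0$ for every projection $g$ of $P$. It is open, by continuity of $\Gamma$ and upper semicontinuity of the projections. Theorem~\ref{th:cal} applies to its ergodic members.

By Lemma~\ref{lem:dense}, $\D$ has a countable dense subset of laws with a unique, uncalibrated projection. By Lemma~\ref{lem:ae}, this subset lies in $\mathcal{U}_\pi$ for almost every $\pi$.

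Finally, periodic laws are dense in $\mathcal{P}$ (Parthasarathy, 1961), so it suffices to approximate one of them. Let its cycle be $(s_l,z_l)$, $l\in\mathbb{Z}/N\mathbb{Z}$. After a small perturbation, the $z_l$ are distinct. Given $Z_{t-1}=z_l$, draw $Z_t$ and $S_t$ independently. Each takes its next value in the cycle with probability $1-\eta$, and is otherwise uniform on $\{z_1,\ldots,z_N\}$ or on $\mathbb{S}$, respectively. The stationary law is ergodic and covariate-driven, and it converges to the periodic law as $\eta\to0$.
\end{proof}

\begin{corollary}\label{cor:iff}
Suppose that $\G$ contains all constant kernels with entries at least $\kappa$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\hat\pi_T$ converges in probability to $\pi^*$, up to relabeling, for every regular $\pi^*$ and every ergodic covariate-driven $P$ under which each regime has probability greater than $\kappa$;
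\item[(ii)] $\G$ contains no other kernel, that is, the model is the i.i.d.\ mixture.
\end{enumerate}
\end{corollary}

\begin{proof}
If $g\in\G$ is not constant, mix $M_g$ with a small amount of a law with i.i.d.\ uniform regimes. This shows that the open subset of $\D$ on which all regime probabilities exceed $\kappa$ is nonempty. Theorem~\ref{th:main} then contradicts (i).

The other direction is the argument of Lindgren (1978) and Pouzo et al.\ (2025). Under (ii), the conditional law of $Y_t$ given $W_t$ belongs to the model. The uniform ergodic theorem and the information inequality then give (i), provided that the mixture is identified. Under 2(b), it is identified by Teicher (1963). Under 2(a), the conditional characteristic function at a small argument $z\neq0$ is a linear combination, with nonzero coefficients, of the $d$ linearly independent functions $w\mapsto e^{\mathrm{i}z\gamma^*(s)w}$. This determines the slopes and the coefficients. The coefficients, as functions of $z$, determine the weights, means and variances.
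\end{proof}

\subsection{Discussion on the Main Theorem}

The set $\D$ contains $M_g$ for every nonconstant $g\in\G$. Inconsistency therefore occurs for regime laws arbitrarily close to any dependent member of the model. Adding finitely many parameters cannot restore robustness, because the enlarged model is again covered by Theorem~\ref{th:main}. Correctly specified laws belong to the nowhere dense set of exceptions.

Two features of Assumption 3 cannot be dropped. The first is continuity in the covariate. A mixture with separate, unrestricted weights on the cells of a finite partition of $\mathcal{Z}$ is robust. The second is that the same kernel applies at every date. One may cut the sample into blocks and treat them as independent, as in Ryd\'en (1994); if the law of the regimes within a block is unrestricted, this is also robust. Both procedures work because, like the mixture, they maximize a correctly specified marginal likelihood.

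Theorem~\ref{th:main} locates the failure at low noise levels, which is enough for Corollary~\ref{cor:iff}. It does not assert failure at every noise level, and it does not measure the error. The next section measures it in a leading case, at the opposite extreme of high noise.

\section{Analytical Examples}\label{sec:ex}

In this section, $d=2$ and $\G$ consists of all time-invariant first-order transition matrices with entries at least $\kappa$. Calibration can then be checked from three consecutive regimes.

\begin{corollary}\label{cor:ham}
Suppose that the matrix of probabilities $g_{ab}:=P(S_1=b|S_0=a)$ belongs to $\G$ and has unequal rows. Suppose also that $S_{-1}$ and $S_1$ are not conditionally independent given $S_0$. Then, for almost every $\pi$, QML is inconsistent at $\pi^\eps$ for all sufficiently small $\eps>0$.
\end{corollary}

\begin{proof}
The unique projection is $g$. The laws $P$ and $M_g$ agree on pairs of consecutive regimes. Their probabilities of $(S_{-1},S_0,S_1)=(a,s,b)$ therefore differ by $(-1)^{a+b}\eta_s$, and $(\eta_1,\eta_2)\neq0$ by hypothesis.

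Put $\omega:=g_{11}g_{22}/(g_{12}g_{21})\neq1$. The odds $r^g_{12}$ equal $r_0$, $\omega r_0$ or $\omega^2r_0$, for some $r_0>0$, according as none, one or both of the neighboring regimes equal 1. Hence $m^{P,g}_{12}$ has mass $r_0\eta_2-\eta_1$ at $r_0$ and mass $\omega^2r_0\eta_2-\eta_1$ at $\omega^2r_0$. These cannot both vanish. Apply Lemma~\ref{lem:ae} and Theorem~\ref{th:cal}.
\end{proof}

As an example, let the probability of remaining in either regime be the same nonconstant logistic function of $Z_{t-1}$, where $\{Z_t\}$ is a stationary Gaussian first-order autoregression with a positive coefficient. Suppose that the mean of this probability lies in $[\kappa,1-\kappa]$ and is not $1/2$. Switches at consecutive dates are positively correlated, whereas conditional independence and symmetry would make them independent. So Corollary~\ref{cor:ham} applies: fitting constant transition probabilities is inconsistent, although ignoring the dependence altogether is consistent.

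To measure the error, let
\[
Y_t=\delta x_t+U_t,\qquad x_t:=\I\{S_t=1\}-P(S_0=1),
\]
with Gaussian noise and $\delta>0$. Put $c(j):=\E[x_0x_j]$. The variance due to regime shifts is $V^*:=\delta^2c(0)$.

The fitted model now has two means and a common scale, with $(\mu(1),\mu(2),\sigma)$ in a fixed compact neighborhood of $(0,0,1)$. Let $p$ be the stationary probability of regime 1 under the fitted transition matrix, and let $\rho$ be its second eigenvalue. The fitted counterpart of $V^*$ is $V:=v\Delta^2$, where $v:=p(1-p)$ and $\Delta:=\mu(1)-\mu(2)$.

Let $f_1,f_2$ be the fitted densities, and let $p_t$ be the fitted probability of $S_t=1$ given the infinite past of $Y$. This is well defined because the filter forgets its initial value at a uniform geometric rate. The QML estimator converges to the set of \emph{pseudo-true values} (Douc and Moulines, 2012), that is, to the maximizers of
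\[
\ell_\delta:=\E\ln[p_tf_1(Y_t)+(1-p_t)f_2(Y_t)].
\]

\begin{theorem}\label{th:weak}
Suppose that
\[
\Psi(a,\rho):=\sum_{j\geq1}\big[a\rho^{j-1}c(j)-\tfrac12a^2\rho^{2j-2}\big]
\]
has a unique maximizer $(a_0,\rho_0)$ over $\{a\rho\geq0,\ |\rho|\leq1-2\kappa\}$. Then, as $\delta\to0$, the pseudo-true values satisfy
\[
\rho\to\rho_0,\qquad\frac{V}{V^*}\to\frac{|a_0|}{|\rho_0|\,c(0)}\in(0,\infty].
\]
\end{theorem}

\begin{proof}
By uniform forgetting, $\ell_\delta$ is jointly continuous in $\delta$ and the parameters. At $\delta=0$, it is maximized only if the predictive density is standard Gaussian, which forces $(\mu(1),\mu(2),\sigma)=(0,0,1)$. The pseudo-true means and scale therefore tend to this point. We expand $\ell_\delta$ along any sequence of parameters with this property.

Let $f_*$ be the true density of $Y_t$, let $f_p:=pf_1+(1-p)f_2$, and let $K:=\int f_*\ln(f_*/f_p)$, so that $K\to0$. Put $e:=(f_1-f_2)/f_p$, $e_t:=e(Y_t)$ and $\xi_t:=p_t-p$. Then $1+\xi_te_t\geq\kappa$ and
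\begin{gather}
\ell_\delta=\E\ln f_*(Y_t)-K+\E\ln(1+\xi_te_t),\label{dec}\\
\xi_{t+1}=\rho\Big\{\xi_t+\frac{p_t(1-p_t)e_t}{1+\xi_te_t}\Big\}.\label{filt}
\end{gather}
If $\Delta=0$, the last term of (\ref{dec}) vanishes. Otherwise, $|e(y)|\leq C|\Delta|(1+|y|)$ and $|e'(y)|\leq C|\Delta|$, while $e(y)/\Delta\to y$ and $e'(y)/\Delta\to1$ pointwise.

Condition on the whole regime path. In every conditional $L^k$ norm with $k<\infty$, and uniformly in the path, $e_t=\Delta U_t+o(|\Delta|)$. By (\ref{filt}), $\xi_t=O(|\rho\Delta|)$ and
\begin{equation}\label{rec}
\xi_{t+1}=\rho\{\xi_t+ve_t+(1-2p)\xi_te_t+O(|\rho\Delta^3|)\}.
\end{equation}
In particular, $\xi_t=v\Delta\sum_{j\geq1}\rho^jU_{t-j}+o(|\rho\Delta|)$. Since $\xi_t$ and $e_t$ are conditionally independent,
\begin{equation}\label{second}
\E[\xi_t^2e_t^2]=V^2\sum_{j\geq1}\rho^{2j}+o(\rho^2\Delta^4),\qquad\E|\xi_te_t|^3=o(\rho^2\Delta^4).
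\end{equation}

Let $\bar e_t$ and $\bar\xi_t$ be the conditional means. Then $\bar e_t=\bar e+mx_t$, where $m=\delta\Delta(1+o(1))$ and $\bar e=\int e\,(f_*-f_p)$. The Cauchy--Schwarz inequality and the Hellinger bound $\int(\sqrt{f_*}-\sqrt{f_p})^2\leq K$ give $\bar e=O(|\Delta|\sqrt K)$. Thus $\bar e_t=O(\eta)$ with $\eta:=|\Delta|(\delta+\sqrt K)$. Taking conditional means in (\ref{rec}), we find first that $\bar\xi_t=O(|\rho|\eta+\rho^2|\Delta|^3)$, and then that
\[
\bar\xi_t=v\sum_{j\geq1}\rho^j\bar e_{t-j}+O(\rho^2\eta^2+\rho^2|\Delta|^3).
\]
Consequently,
\begin{align*}
\E[\xi_te_t]&=v\sum_{j\geq1}\rho^j\{\bar e^2+m^2c(j)\}+O(\rho^2\eta^3+\rho^2|\Delta|^3\eta)\\
&=\delta^2V\sum_{j\geq1}\rho^jc(j)+o(\rho^2\Delta^4+\delta^4+K).
\end{align*}
Put $a:=V\rho/\delta^2$. Combining the last display with (\ref{dec}) and (\ref{second}) gives
\begin{equation}\label{exp}
\ell_\delta-\E\ln f_*(Y_t)=-K(1+o(1))+\delta^4\{\Psi(a,\rho)+o(1+a^2)\}.
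\end{equation}

Fix $(a,\rho)$ in the domain of $\Psi$ with $a\rho>0$. Take $p=1/2$ and $\mu(1)=-\mu(2)=\delta\sqrt{a/\rho}$, and choose $\sigma$ to match the variance of $Y_t$. The Taylor expansions of $f_*$ and $f_p$ in $\delta$ then agree to second order. For small $\delta$, we have $|f_*-f_p|\leq C\delta^3e^{-y^2/3}$ and $f_p\geq C^{-1}e^{-3y^2/5}$. So $K\leq\int(f_*-f_p)^2/f_p=O(\delta^6)$.

Such pairs $(a,\rho)$ are dense in the domain, so the maximum of (\ref{exp}) is at least $\delta^4(\max\Psi-o(1))$. Since $\Psi(a,\rho)\leq C|a|-a^2/2$, the pseudo-true values of $a$ are bounded, and every limit point of $(a,\rho)$ maximizes $\Psi$. Thus $(a,\rho)\to(a_0,\rho_0)$. Uniqueness implies $a_0\neq0$, because $\Psi(0,\cdot)=0$. The result follows from $V/\delta^2=a/\rho$.
\end{proof}

The estimator thus fits a geometric sequence to $c(1),c(2),\ldots$ by least squares and extrapolates it to lag zero, where it need not agree with $c(0)$. Two covariate-driven examples show how far off the extrapolation can be. In both, $S_t=1$ with probability $Z_{t-1}$ given the past, and $c(0)=1/4$.

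First, let $\{Z_t\}$ be a symmetric Markov chain on $\{1/2-b,1/2+b\}$, where $0<b<1/2$, with autocorrelation $\rho_Z\in(0,1-2\kappa]$. Then $c(j)=b^2\rho_Z^j$ for $j\geq1$, the geometric fit is exact, and $V/V^*\to4b^2$. This limit can be any number in $(0,1)$.

Second, let $Z_t=1/2+b(2B_t+B_{t-1})$, where $0<b<1/6$ and the $B_t$ are i.i.d.\ symmetric signs. This sequence is Markov because $Z_t$ determines $B_t$. Here $c(1)=2b^2$ and $c(j)=0$ for $j\geq2$, so $(a_0,\rho_0)=(2b^2,0)$ and $V/V^*\to\infty$.

In both examples, the mixture estimator of $V^*$ is consistent for every $\delta>0$. These are statements about probability limits; they do not rank the estimators by mean squared error in a sample of given size.

\section{Conclusion}\label{sec:con}

Among finite-dimensional models with continuous, positive transition probabilities and geometrically fading memory, robustness to misspecified regime dynamics characterizes the i.i.d.\ mixture. Any other model must satisfy a calibration condition that fails for a generic regime law once the fit uses the model's dynamics or covariates. For constant transition probabilities, the resulting relative error can be arbitrarily large.

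One implication is that a comparison of mixture and Markov-switching estimates of the same outcome equation carries information about the specification of the regime dynamics. Whether the generic inconsistency of Theorem~\ref{th:main} extends from small noise levels to almost all noise levels remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Carter, A.~V. and D.~G. Steigerwald (2012). Testing for regime switching: A comment. \emph{Econometrica} 80, 1809--1812.

Cho, J.~S. and H. White (2007). Testing for regime switching. \emph{Econometrica} 75, 1671--1720.

Dawid, A.~P. (1982). The well-calibrated Bayesian. \emph{Journal of the American Statistical Association} 77, 605--610.

Dempster, A.~P., N.~M. Laird and D.~B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{Journal of the Royal Statistical Society B} 39, 1--38.

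Diebold, F.~X., J.-H. Lee and G.~C. Weinbach (1994). Regime switching with time-varying transition probabilities. In C. Hargreaves (Ed.), \emph{Nonstationary Time Series Analysis and Cointegration}. Oxford University Press.

Douc, R. and E. Moulines (2012). Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. \emph{Annals of Statistics} 40, 2697--2732.

Durland, J.~M. and T.~H. McCurdy (1994). Duration-dependent transitions in a Markov model of U.S. GNP growth. \emph{Journal of Business and Economic Statistics} 12, 279--288.

Georgii, H.-O. (2011). \emph{Gibbs Measures and Phase Transitions} (2nd ed.). De Gruyter.

Gourieroux, C., A. Monfort and A. Trognon (1984). Pseudo maximum likelihood methods: Theory. \emph{Econometrica} 52, 681--700.

Hamilton, J.~D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. \emph{Econometrica} 57, 357--384.

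Lindgren, G. (1978). Markov regime models for mixed distributions and switching regressions. \emph{Scandinavian Journal of Statistics} 5, 81--91.

Liv\v{s}ic, A.~N. (1971). Homology properties of Y-systems. \emph{Mathematical Notes} 10, 758--763.

Mevel, L. and L. Finesso (2004). Asymptotical statistics of misspecified hidden Markov models. \emph{IEEE Transactions on Automatic Control} 49, 1123--1132.

Mod\'ee, S., Y. Li, S. Westgaard and S.~A. Bethuelsen (2026). Multi-regime Markov-switching models with time-varying transition probabilities: An application to U.S. Treasury yields. arXiv:2605.14976.

Newey, W.~K. and D.~G. Steigerwald (1997). Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. \emph{Econometrica} 65, 587--599.

Parthasarathy, K.~R. (1961). On the category of ergodic measures. \emph{Illinois Journal of Mathematics} 5, 648--656.

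Pouzo, D., Z. Psaradakis and M. Sola (2022). Maximum likelihood estimation in Markov regime-switching models with covariate-dependent transition probabilities. \emph{Econometrica} 90, 1681--1710.

Pouzo, D., Z. Psaradakis and M. Sola (2025). On the robustness of mixture models in the presence of hidden Markov regimes with covariate-dependent transition probabilities. arXiv preprint, April 2025.

Ryd\'en, T. (1994). Consistent and asymptotically normal parameter estimates for hidden Markov models. \emph{Annals of Statistics} 22, 1884--1895.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics} 34, 1265--1269.

\endgroup
\end{document}
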